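# Exact Structure Discovery with Linear Indegree: The Optimal Space–Time Tradeoff of Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Parviainen and Koivisto showed how to trade space for time in finding an optimal Bayesian network on $n$ nodes. We determine the best such tradeoff for pure dynamic programs, that is, non-uniform straight-line programs that read local scores and combine them by maximization and addition. For all fixed $0<\sigma<1$ and $0<\kappa\le1$, the fastest such program with space $2^{\sigma n}$ and indegree bound $k=\kappa n$ takes time $2^{\tau(\sigma,\kappa)n+o(n)}$. The exponent is a limit of entropy optimization problems that do not involve $n$. For $\sigma,\kappa\to0$ we evaluate it as $\tau=2+h(\kappa)-h(\sigma)+o(h(\kappa)+h(\sigma))$, where $h$ is the binary entropy. Thus, for every $\varepsilon>0$ and all small enough $\kappa$, pure programs attain time $4^n$ in space $2^{(1+\varepsilon)k}$ but not in space $2^{(1-\varepsilon)k}$. In this model and range, this answers their question of whether divide and conquer must pay multiplicatively for the number of parent sets.

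## 1 INTRODUCTION

Dynamic programming finds an optimal Bayesian network on $n$ nodes in about $2^n$ time and space, and memory is the resource that runs out first. Parviainen and Koivisto (2009) gave two remedies. The first, based on the recurrence of Gurevich and Shelah (1987), takes time $2^{2n-s}$ in space $2^s$, but the time is multiplied by the number $F$ of possible parent sets. They left open whether $F$ can be made to enter additively. The second, their pairwise scheme, needs space at least $3^{n/2}$ and accommodates up to $0.238n$ parents per node at no cost.

Later work has concentrated on the search over node orders. Better partial orders were found by Koivisto and Parviainen (2010; see also Parviainen and Koivisto, 2013). Ameli et al. (2026) and Dallant and Kozma (2026) replaced partial orders by general set systems. Closest to our work, Andoni et al. (2026) characterized the best set systems by an entropy formula and obtained a space–time product of $O(3.1819^n)$. Their lower bound concerns one method, the repetition of a restricted dynamic program, and it does not charge for searching through parent sets.

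We consider all *pure* programs, which apply a fixed sequence of maximizations and additions to the local scores. The algorithms above are of this kind. Time lower bounds in this model go back to Jerrum and Snir (1982); see Jukna (2015) and Kluk and Nederlof (2025). Related restrictions have also been studied: Shamir and Snir (1980) proved a bound of roughly $4^n$ for monotone formulas computing the permanent, and Arvind et al. (2009) treated monotone circuits of constant width. Here the memory is exponential, and a program may use it in any way.

Our main result (Theorem 10) gives the optimal time exponent for every space bound $2^{\sigma n}$ with $0<\sigma<1$ and every indegree bound $\kappa n$ with $0<\kappa\le1$. The upper bound (in Section 3) guesses noisy information about the node order recursively. Partway down the recursion, it compresses the local scores into tables indexed by sets that separate the parents of a node from its successors. The lower bound (in Section 4) extracts an equally good recursion of this kind from an arbitrary pure program.

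We then evaluate the exponent for small $\sigma$ and $\kappa$ (in Section 5). With $k=\kappa n$ parents and space $2^{xk}$, for fixed $x>0$, the optimal time is
$$4^nF^{\,1-x+o(1)},$$
where first $n\to\infty$ and then $\kappa\to0$. The additive bound sought by Parviainen and Koivisto therefore has a sharp threshold at space $2^k$. The exponent saved by the memory is about $\sigma\log(1/\sigma)$, whereas set systems combined with the Gurevich–Shelah recurrence save at most $2\sigma$.

The lower bounds do not cover algorithms that subtract scores or branch on their values, nor do they cover constant indegree. Our programs are obtained by the probabilistic method. Outside the range of Section 5 we have no closed form for the exponent.

## 2 PRELIMINARIES

We first define the problem and the model of computation, and then the optimization problem that describes the tradeoff. Logarithms are to base 2. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and $h$ for the binary entropy function. For their standard properties see Csiszár and Körner (2011).

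### 2.1 Structure Discovery by Pure Programs

Let $N$ be a set of $n$ nodes. The input is a real score $f_v(Z)$ for each $v\in N$ and each $Z\subseteq N\setminus\{v\}$ with $|Z|\le\kappa n$. The task is to compute the maximum of $\sum_v f_v(A_v)$ over the directed acyclic graphs (DAGs) $A$ that obey this indegree bound. Here $A_v$ is the parent set of $v$.

A *pure program* is a sequence of instructions $1,\ldots,T$. Each one loads a local score or takes the maximum or the sum of two earlier results. The last result must be the optimum for every input. The *time* is $T$. An instruction $g\le t$ is *live* at $t$ if it is an operand of an instruction after $t$, and the *space* is the largest number of instructions live at once. Scores may be reloaded, so the input occupies no space. Let $T_{\sigma,\kappa}(n)$ be the least time of a pure program with space at most $2^{\sigma n}$.

By distributivity, the output is a maximum of *terms*, which are formal sums of scores. The following facts are standard (Jerrum and Snir, 1982).

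The terms are exactly the admissible DAGs. To see this, view both as integer vectors indexed by the scores. The two sets have the same support function and hence the same convex hull, which lies in the unit cube. A vertex of the cube belongs to the convex hull of a subset of the cube only if it belongs to the subset.

For each DAG $A$, fix one derivation of its term, following both operands of each addition and one operand of each maximization. No score occurs twice in the term, so no instruction is reached twice. The derivation is thus a tree, the *parse tree* of $A$. The *scope* of an instruction in it is the set of nodes whose scores are loaded in its subtree.

**Lemma 1** *If $g$ lies in the parse trees of $A$ and $A'$, then it has the same scope in both. Giving the nodes in the scope their parents from $A$, and the other nodes their parents from $A'$, yields a DAG.*

**Proof:** Substituting one subtree at $g$ for the other derives a term. Every term has exactly one score per node and is acyclic. □

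### 2.2 Schemes

Cut a node order into $m$ equal blocks. The block of a random node is a uniform variable $U$ on $\{1,\ldots,m\}$. Let $\xi_i$ be the indicator of $U\le i$.

**Definition 1** *A* scheme *is a finite rooted ordered tree with leaves $1,\ldots,m$ from left to right, together with a finite-valued random variable $W_x$, the* label*, for each vertex $x$. The labels are jointly distributed with $U$, and each label determines that of its parent. For $1\le i<m$, we say that* cut $i$ lies at *the lowest common ancestor of the leaves $i$ and $i+1$.*

The label $W_x$ describes what has been guessed about the position of a node when the recursion is at $x$. We count a vertex among its own ancestors.

A *profile at $i$* is a function $\rho:\{1,\ldots,m\}\to[0,1]$ that vanishes above $i$ and has mean at most $\kappa$. It gives the density of a parent set in each block. Its *indicator* is a binary variable $\zeta$ with $\Pr(\zeta=1\mid U)=\rho(U)$, conditionally independent of the labels given $U$. Define
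$$R_i(\zeta\mid W)\doteq\min_q\ \mathbb E\big[-\zeta\log q(W)-(1-\xi_i)\log(1-q(W))\big],\tag{1}$$
where $q$ ranges over functions into $[0,1]$. This measures how many random sets must be drawn before one contains the parents and avoids the blocks after $i$. Refining $W$ cannot increase $R_i$. Taking $q(W)=\Pr(\xi_i=1\mid W)$ shows that
$$R_i(\zeta\mid W)\le H(\xi_i\mid W).\tag{2}$$

**Definition 2** *A scheme is $(\sigma,\tau)$-*feasible *if the following hold.*

- (F1) *If cut $i$ lies at $x$, then $H(\xi_i\mid W_x)\le\sigma$.*
- (F2) *Every leaf $i$ has $I(U;W_i)+\sigma\le\tau$.*
- (F3) *For every leaf $i$ and every profile at $i$, some ancestor $x$ of $i$ has*
$$R_i(\zeta\mid W_x)\le\sigma\quad\text{and}\quad I(U;W_x)+H(\zeta\mid W_x)\le\tau.$$

*Let $\tau_m(\sigma,\kappa)$ be the infimum of the $\tau$ for which a $(\sigma,\tau)$-feasible scheme with $m$ leaves exists.*

Call a scheme *flat* if all its labels are equal. For flat schemes, (F1) and (F2) are a discrete form of the formula of Andoni et al. (2026). The tree and condition (F3) are the additions needed for general pure programs. The flat scheme with label $U$ shows that $\tau_m$ is finite.

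We need two stability properties.

**Lemma 2** *Let $0<\sigma\le\sigma'$ and $\theta=1-\sigma/\sigma'$. A $(\sigma',\tau)$-feasible scheme can be made $(\sigma,\tau+\theta\log m)$-feasible.*

**Proof:** Toss one independent coin that shows heads with probability $\theta$. Append the outcome to every label, and on heads append $U$ too. Both $H(\xi_i\mid W_x)$ and $R_i(\zeta\mid W_x)$ are multiplied by $1-\theta$. The entropy $H(\zeta\mid W_x)$ does not grow, and $I(U;W_x)$ grows by at most $\theta\log m$. □

**Lemma 3** *For fixed $m$, the quantities $H(U\mid W)$, $H(\xi_i\mid W)$, $H(\zeta\mid W)$, and $R_i(\zeta\mid W)$ are continuous in the joint law of $(U,\zeta,W)$ under total variation, uniformly over all laws and all alphabets of $W$.*

**Proof:** Each quantity is the expectation of a continuous function $\psi$ of the conditional law of $(U,\zeta)$ given $W$. For (1), the function is $(a+b)h(a/(a+b))$ with $a=\Pr(\zeta=1\mid W)$ and $b=\Pr(\xi_i=0\mid W)$. Approximate $\psi$ uniformly on the simplex by a Lipschitz function. The degree-one homogeneous extension of this function is Lipschitz in the $\ell_1$ norm, and summing it over the values of $W$ gives the claim. □

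## 3 FROM SCHEMES TO PROGRAMS

We next turn a feasible scheme into a program. The recursion passes tables of candidate prefixes from left to right, as in the reachability algorithm of Barnes et al. (1998). The compressed score tables are indexed by random separating families, in the spirit of Fomin et al. (2016). To move between tables we use a depth-first form of Yates's algorithm (cf. Björklund et al., 2011).

Given a partition of $N$ into $d$ groups, a *product family* consists of all unions of one set from each of $d$ families, its *factors*, one on each group.

**Lemma 4** *Let $\mathcal A$ and $\mathcal B$ be product families whose factors have at most $a$ and $b$ members, respectively. Given access to values $e(Z)$ for $Z\in\mathcal A$, the maxima $\max\{e(Z):Z\in\mathcal A,\ Z\subseteq Y\}$ for all $Y\in\mathcal B$ can be computed in time $O(d\max\{a,b\}^{d+1})$ and additional space $O(db^d)$.*

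**Proof:** For each member of the last factor of $\mathcal A$, solve the problem on the first $d-1$ groups recursively and merge the result into the output table. The time satisfies $t_d\le a(t_{d-1}+b^d)$, and one table is held per level. □

Fix a $(\sigma,\tau)$-feasible scheme with $\sigma\le1$, and a constant $d$. We use $-\infty$ for missing entries and inadmissible scores, and $0$ for the score of the empty graph. These constants are removed at the end by propagation. By adding isolated dummy nodes, we may assume that $m$ divides $n$.

Append to all labels one independent uniform variable on $\{1,\ldots,d\}$, the *group*. This changes none of the quantities in Definition 2. Then put a new root with a constant label above the old root. We only need the polynomially many profiles whose values are multiples of $m/n$. For each such profile $\rho$ at $i$, fix a vertex $x(i,\rho)$ of the original tree that satisfies (F3).

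A *labeling* $w$ at $x$ assigns a value of $W_x$ to every node. Below the new root it partitions the nodes into $d$ groups, and it determines the following product families.

For $x=x(i,\rho)$, let $\mathcal Z_{i,\rho}$ consist of the sets $Z$ such that, for all $z$ and $\omega$, the number of nodes $u$ with $([u\in Z],w(u))=(z,\omega)$ is within $cn^{2/3}$ of $n\Pr(\zeta=z,W_x=\omega)$. Here $c$ is $m$ times the height of the tree. Counting by types shows that each factor has at most $2^{nH(\zeta\mid W_x)/d+o(n)}$ members, uniformly in $\rho$ and $w$.

If cut $i$ lies at $x$, define $\mathcal X_i$ in the same way with $\xi_i$ in place of $\zeta$. By (F1), its factors have size at most $2^{\sigma n/d+o(n)}$. Put $\mathcal X_0=\{\emptyset\}$ and $\mathcal X_m=\{N\}$.

Finally, for $x=x(i,\rho)$, let $q$ attain the minimum in (1) and not depend on the group. Each factor of $\mathcal Y_{i,\rho}$ consists of $2^{\sigma n/d+o(n)}$ independent random subsets of its group. In each subset, node $u$ is included independently with probability $1/n+(1-2/n)q(w(u))$.

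Below, $Q$ ranges over the node sets of size at most $n/m$. We start at the new root with $G_0[\emptyset]=0$ and $G_m[N]=-\infty$, and we output $G_m[N]$. A table is discarded when the visit that created it ends.

**Algorithm 1** (a visit to $x$ with labeling $w$)

1. For each cut $i$ at $x$, create a table $G_i$ on $\mathcal X_i$ with all entries $-\infty$.

2. For each $(i,\rho)$ with $x(i,\rho)=x$, draw $\mathcal Y_{i,\rho}$. For all $Q$, $v\in Q$, and $Y\in\mathcal Y_{i,\rho}$, store
$$e_{i,\rho,v,Q}[Y]\leftarrow\max\{f_v(Z):Z\in\mathcal Z_{i,\rho},\ Z\subseteq Y\setminus Q\}.$$

3. For each child $y$ of $x$, from left to right, repeat $2^{nI(U;W_y\mid W_x)+o(n)}$ times: draw $w'(u)$ from the law of $W_y$ given $W_x=w(u)$, independently for each $u$, and visit $y$ with $w'$.

4. If $x$ is the leaf $i$, do the following for all $X\in\mathcal X_i$.

   (a) For all $Q$ and $v\in Q$, let $\hat e_{v,Q}[X]$ be the maximum of $e_{i,\rho,v,Q}[Y]$ over all $\rho$ and all $Y\in\mathcal Y_{i,\rho}$ with $Y\subseteq X$.

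   (b) For $Q\subseteq X$ of size $n/m$, let $K[X,Q]\leftarrow G_{i-1}[X\setminus Q]$. For smaller $Q\subseteq X$, in decreasing order of size, let
   $$K[X,Q]\leftarrow\max_{v\in X\setminus Q}\big\{K[X,Q\cup\{v\}]+\hat e_{v,Q\cup\{v\}}[X]\big\}.$$

   (c) Let $G_i[X]\leftarrow\max\{G_i[X],K[X,\emptyset]\}$.

**Proposition 5** *For suitable $o(n)$ terms and suitable outcomes of the random choices, Algorithm 1 is a correct pure program with space $2^{(\sigma+h(1/m))n+o(n)}$ and time $2^{(\tau+h(1/m)+1/d)n+o(n)}$.*

**Proof:** By the chain rule, $x$ is visited $2^{nI(U;W_x)+o(n)}$ times. There are at most $2^{h(1/m)n}$ sets $Q$. We implement steps 2 and 4(a) by Lemma 4. For each $Q$, step 2 then has time exponent at most $\max\{\sigma,H(\zeta\mid W_x)\}+1/d$, and step 4 at most $\sigma+1/d$. The resource bounds follow from (F1)–(F3).

By induction, every term of $K[X,Q]$ is an admissible DAG on $X\setminus Q$. It remains to show that every admissible DAG $A$ becomes a term of the output.

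Cut a topological order of $A$ into $m$ equal blocks. Let $U_u$ be the block of $u$, and let $X_i$ be the union of the first $i$ blocks. For $v$ in block $i$, the densities of $A_v$ in the blocks form a profile $\rho_v$ at $i$, with indicator $\zeta_v$. Call a labeling $w$ at a vertex $x$ of depth $j$ *faithful* if

- no pair $(U_u,w(u))$ has probability zero under the law of $(U,W_x)$, and
- for every $v$, the counts of the triples $(U_u,[u\in A_v],w(u))$ are within $jn^{2/3}$ of $n$ times their probabilities under the law of $(U,\zeta_v,W_x)$.

The labeling at the new root is faithful. Suppose that $w$ is faithful at $x$, and let $y$ be a child of $x$. If $w'(u)$ were drawn from the law of $W_y$ given both $W_x=w(u)$ and $U=U_u$, then $w'$ would be faithful with probability $1-o(1)$, by Hoeffding's inequality and a union bound over $v$. For a faithful $w'$, its probability in step 3 is its probability under this informed draw times $2^{-nI(U;W_y\mid W_x)\pm O(n^{2/3})}$. Hence the $o(n)$ term can be chosen so that step 3 draws a faithful labeling except with probability $e^{-n^3}$. Working downwards, select the first faithful visit to each vertex within the selected visit to its parent.

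In the selected visits, $X_i\in\mathcal X_i$, and $A_v\in\mathcal Z_{i,\rho_v}$ for $v$ in block $i$. Consider a random subset of a group drawn for $\mathcal Y_{i,\rho_v}$. By faithfulness and (1), it contains the parents of $v$ in that group and lies in $X_i$ with probability at least $2^{-\sigma n/d-O(n^{2/3}\log n)}$. So, except with probability $de^{-n^3}$, some $Y\in\mathcal Y_{i,\rho_v}$ satisfies $A_v\subseteq Y\subseteq X_i$.

Suppose that none of these $O(n)$ failures occurs. Let $Q$ consist of $v$ and its successors in block $i$. Then $f_v(A_v)$ is a term of $\hat e_{v,Q}[X_i]$. The selected visits to the leaves occur from left to right, and those to $i$ and $i+1$ share the table $G_i$. By induction, the restriction of $A$ to $X_i$ becomes a term of $G_i[X_i]$. A union bound over the at most $2^{n^2}$ DAGs completes the proof. □

## 4 FROM PROGRAMS TO SCHEMES

We now show that no pure program does better. We follow the parse tree of a random DAG through the program, and record the time at which each part of the DAG is assembled. The leading bits of these times will be the labels of a scheme. Examining what crosses the midpoints of dyadic time intervals is a familiar device (e.g., Pătraşcu and Demaine, 2006).

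Fix $m\ge4$ and $\tau\ge\sigma$, and suppose that $T_{\sigma,\kappa}(n)\le2^{\tau n}$ for infinitely many $n$. We choose a small $\delta>0$, then a large multiple $r$ of 3, and then a large such $n$ together with a program. Asymptotic notation refers to this order of choices.

### 4.1 A Random DAG

For each $i$, choose a finite set of profiles at $i$ such that every profile at $i$ is within $\delta$ of a chosen one in each coordinate. Since $\kappa>0$, we may take the chosen profiles to be positive on $\{1,\ldots,i\}$ and to have mean strictly below $\kappa$.

Reserve disjoint sets $P_1,\ldots,P_m$ of $r$ nodes each, called *probes*. Assign the chosen profiles at $i$ as evenly as possible to the probes in $P_i$, and let $\rho_v$ be the profile of $v$. The other $\nu=n-mr$ nodes are *ordinary* and are numbered $1,\ldots,\nu$.

Each ordinary node $u$ independently draws a *type* $V_u=(U_u,(\zeta_{v,u})_v)$. Here $U_u$ is uniform, and given $U_u$ the bits $\zeta_{v,u}$ are independent with means $\rho_v(U_u)$. Denote the law of a type by $\mu$, and let $X_i=\{u:U_u\le i\}$. For each probe $v\in P_i$, put an arc from $u$ to $v$ if $\zeta_{v,u}=1$, and an arc from $v$ to $u$ if $U_u>i$. Placing $P_i$ just after block $i$ shows that the resulting graph $A$ is acyclic.

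Call the outcome *good* if

- $A$ obeys the indegree bound;
- every block has at most $(1/m+\delta)\nu$ nodes; and
- for every $i$ and every set of $r/3$ probes in $P_i$, all but $\delta\nu$ nodes of $X_i$ are parents of some probe in the set.

The profiles are positive, so for large $r$ a given set of $r/3$ probes misses a node of $X_i$ with probability below $\delta/2$. By the law of large numbers, the outcome is good with probability $1-o(1)$.

For an instruction $g$, let $Y_{g,j}$ be the intersection of the sets $X_j$ over all good outcomes whose parse tree contains $g$. This set depends only on $g$ and $j$.

**Lemma 6** *Let $g$ lie in the parse tree of a good outcome $A$. Let $v\in P_i$, $u\in A_v$, and $j\ge i$. If the scope of $g$ contains exactly one of $u$ and $v$, then $u\in Y_{g,j}$.*

**Proof:** Otherwise $g$ lies in the parse tree of a good outcome $A'$ in which $u$ comes after block $j$. In $A'$, the probe $v$ is a parent of $u$. One of the two exchanges allowed by Lemma 1 gives $v$ its parents from $A$ and $u$ its parents from $A'$. This creates a cycle of length two. □

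### 4.2 What the Memory Reveals

Divide the program into *epochs* of $S=\lceil2^{\sigma n}\rceil$ instructions. Number them in order by binary strings of length $\ell\le(\tau-\sigma)n+1$. For a string $M$ of length $\ell$, let $\mathcal G(M)$ be the epoch $M$. For a shorter string $M$, let $\mathcal G(M)$ be the set of instructions live at the end of epoch $M01\cdots1$. In both cases $|\mathcal G(M)|\le S$.

**Lemma 7** *Let $g\le g'$ lie in a parse tree, and let $M$ be the longest common prefix of their epoch numbers. Then $\mathcal G(M)$ contains an ancestor $g^*$ of $g$ in the parse tree with $g^*=g$ or $g^*<g'$.*

**Proof:** If the epochs coincide, take $g^*=g$. Otherwise epoch $M01\cdots1$ ends at a time $t$ with $g\le t<g'$. The last ancestor of $g$ executed by time $t$ is live at $t$. □

For a good outcome, let the *anchor* $a_i$ be the earliest instruction in the parse tree whose scope contains at least $r/3$ probes of $P_i$. An instruction has at most two operands, so every instruction $g\le a_i$ in the tree misses at least $r/3$ probes of $P_i$.

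Let $C_i$ be the longest common prefix of the epoch numbers of $a_i$ and $a_{i+1}$. For $v\in P_i$, let $C_v$ be that of $a_i$ and the instruction of the tree that loads $f_v(A_v)$.

**Lemma 8** *In a good outcome the following hold.*

*(a) For each $i<m$ there is a $g\in\mathcal G(C_i)$ such that $X_i$ and $Y_{g,i+1}$ differ in at most $(1/m+3\delta)\nu$ nodes.*

*(b) For each $v\in P_i$ there is a $g\in\mathcal G(C_v)$ with $Y_{g,i}\subseteq X_i$ and $|A_v\setminus Y_{g,i}|\le\delta\nu$.*

**Proof:** (a) Apply Lemma 7 to the two anchors. The scope of the resulting $g$ contains $r/3$ probes from one of $P_i$ and $P_{i+1}$, and misses $r/3$ probes from the other. So all but $2\delta\nu$ nodes of $X_i$ are parents of such a probe on each side of the scope. By Lemma 6, these nodes lie in $Y_{g,i+1}$. Moreover, $Y_{g,i+1}\subseteq X_{i+1}$ by definition.

(b) Apply Lemma 7 to $a_i$ and the load. If the load comes first, the scope of the resulting $g$ contains $v$ and misses $r/3$ probes of $P_i$. If the anchor comes first, the scope contains $r/3$ probes of $P_i$, and it misses $v$ because $g$ precedes the load. In both cases the scope separates $v$ from $r/3$ probes of $P_i$. Each $u\in A_v$ is therefore separated either from $v$ or from all of these probes, and all but $\delta\nu$ such $u$ are parents of one of them. Lemma 6 gives the claim. □

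### 4.3 The Scheme

We pass from $\nu$ nodes to one by conditioning on the types of the nodes before a random index. This standard step is also used by Andoni et al. (2026). The extra difficulty here is that the labels may depend on the parent sets, which Definition 2 forbids. We overcome it by having many probes with each profile.

**Proposition 9** *Under the assumptions of this section, there is a $(\sigma+2h(1/m),\,\tau+3h(1/m))$-feasible scheme with $m$ leaves.*

**Proof:** The lengths of the strings $C_i$ and $C_v$ have $n^{O(1)}$ possible combinations. Hence there is an event $E$ of probability $n^{-O(1)}$ on which the outcome is good and all these lengths are fixed. Condition on $E$.

*The tree.* For $0\le j\le\ell$, the vertices of depth $j$ are the maximal intervals of $\{1,\ldots,m\}$ in which all neighbors $i,i+1$ have $|C_i|\ge j$. Consecutive levels are joined by inclusion. The anchors in such an interval $x$ share the first $j$ bits of their epoch numbers; call this random string $M_x$. Attach leaf $i$ below its vertex of depth $\ell$, with the same string. Cut $i$ then lies at a vertex with $M_x=C_i$. For $v\in P_i$, leaf $i$ has an ancestor $x_v$ with $M_{x_v}=C_v$.

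Let $J$ be an independent uniform ordinary node, and put
$$V=V_J,\qquad U=U_J,\qquad \zeta_v=\zeta_{v,J},\qquad W_x=(M_x,J,V_1,\ldots,V_{J-1}).$$

*Two consequences of the chain rule.* For any random set $Y$ of ordinary nodes determined by the outcome,
$$H(Y\mid M_x)=\sum_{u=1}^{\nu}I(V_u;Y\mid M_x,V_1,\ldots,V_{u-1})\ge\nu\,I(V;[J\in Y]\mid W_x).\tag{3}$$
Next, given $M_x$, the outcome has the law $\mu^\nu$ restricted to an event. Its expected relative entropy from $\mu^\nu$ is therefore $H(M_x)+\log(1/\Pr E)$. By the chain rule this equals $\nu\,\mathbb E\,D(\mathrm{law}(V\mid W_x)\,\|\,\mu)$. Relative entropy from a product law is superadditive, so
$$\log m-H(U\mid W_x)+\sum_v d_v(x)\le H(M_x)/\nu+o(1).\tag{4}$$
Here $d_v(x)\ge0$ is the expected relative entropy of $\mathrm{law}(\zeta_v\mid U,W_x)$ from the Bernoulli law with mean $\rho_v(U)$.

*Space.* Let cut $i$ lie at $x$. By Lemma 8(a), given $M_x$ the set $X_i$ has at most $S\,2^{h(1/m+3\delta)\nu}$ possible values. Then (3) gives
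$$H(\xi_i\mid W_x)\le\sigma+h(1/m+3\delta)+o(1).\tag{5}$$

Now let $v\in P_i$ and $x=x_v$, and put $Y=Y_{g,i}\cup A_v$ with $g$ from Lemma 8(b). Then $A_v\subseteq Y\subseteq X_i$, and given $M_x$ the set $Y$ has at most $S\,2^{h(\delta)\nu}$ possible values. Let $q(W_x)=\Pr(J\in Y\mid W_x)$. The last mutual information in (3) is the expected relative entropy of $\mathrm{law}([J\in Y]\mid V,W_x)$ from the Bernoulli law with mean $q$. This relative entropy equals $-\log q$ when $\zeta_v=1$, equals $-\log(1-q)$ when $U>i$, and is nonnegative otherwise. Thus
$$R_i(\zeta_v\mid W_x)\le\sigma+h(\delta)+o(1).\tag{6}$$

*Time.* At a leaf, $H(M_i)\le\ell$, so (4) gives
$$\log m-H(U\mid W_i)\le\tau-\sigma+o(1).\tag{7}$$
For $x=x_v$, the instruction that loads $f_v(A_v)$ determines both $A_v$ and $M_x$. Hence $H(M_x)+H(A_v\mid M_x)\le\tau n$. By (4), and by (3) with $Y=A_v$,
$$\log m-H(U\mid W_x)+H(\zeta_v\mid W_x)\le\tau+o(1).\tag{8}$$

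*Independence.* By (4) at leaf $i$, we have $\sum_vd_v(i)\le\tau+o(1)$. Each chosen profile at $i$ belongs to $\Omega(r)$ probes, so one of them has $d_v(i)=O(1/r)$. By (4) at the root, where $M_x$ is empty, the law of $U$ is within $o(1)$ of uniform.

Make $U$ exactly uniform, keeping the conditional law of the labels given $U$. This defines a scheme. Given any profile at $i$, with indicator $\zeta$, take a chosen profile within $\delta$ of it and a probe $v$ for that profile with $d_v(i)=O(1/r)$. By Pinsker's inequality, the new law of $(U,\zeta,W_i)$ is within $\delta+O(r^{-1/2})+o(1)$ in total variation of the old law of $(U,\zeta_v,W_i)$. The label $W_i$ determines all labels above it. So, by Lemma 3, the bounds (5)–(8) carry over to the scheme with errors as small as we please. Since now $\log m-H(U\mid W_x)=I(U;W_x)$, they give (F1)–(F3) with the stated parameters. □

The two directions combine into our main result.

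**Theorem 10** *For all $0<\sigma<1$ and $0<\kappa\le1$, the limit $\tau(\sigma,\kappa)\doteq\lim_{m\to\infty}\tau_m(\sigma,\kappa)$ exists, and the optimal time of a pure program is*
$$T_{\sigma,\kappa}(n)=2^{\tau(\sigma,\kappa)n+o(n)}.$$
*If $m\ge4$ and $2h(1/m)<\sigma$, then $|\tau-\tau_m|=O(\log^2m/(\sigma m))$.*

**Proof:** Let $t^-$ and $t^+$ be the lower and upper limits of $n^{-1}\log T_{\sigma,\kappa}(n)$. Put $\gamma=h(1/m)$ and $\epsilon_m=3\gamma(1+\sigma^{-1}\log m)$.

Use Lemma 2 to lower the space parameter of a scheme from $\sigma$ to $\sigma-2\gamma$, and apply Proposition 5 with $d\ge1/\gamma$. This gives $t^+\le\tau_m+\epsilon_m$. Proposition 9 followed by Lemma 2 gives $\tau_m\le\max\{t^-,\sigma\}+\epsilon_m$.

For even $m$, condition (F1) at the middle cut forces $I(U;W_x)\ge1-\sigma$, so $\tau_m\ge1$ by (F2). Letting $m\to\infty$ shows first that $t^-\ge1>\sigma$, and then that $t^-=t^+=\lim\tau_m$. □

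As an illustration, take the flat scheme whose label is $\xi_{m/2}$, flipped with probability $1/5$. It has $I(U;W)=1-h(1/5)<0.279$. Its cut entropies are at most $\max_{0\le s\le1}(h(s/5)+h(4s/5))/2<0.792$. By (2), we get $\tau(0.792,1)\le1.279$. This is time $O(2.43^n)$ within space $3^{n/2}$ for unrestricted parent sets. In the same space, the pairwise scheme takes time about $2.449^n$ for at most $0.238n$ parents.

The constant $0.238$ arises from requiring $F$ to be at most the space. The same condition makes the parent sets free in the optimal tradeoff.

**Corollary 11** *For fixed $\sigma$, the exponent $\tau(\sigma,\kappa)$ is the same for all $0<\kappa\le1/2$ with $h(\kappa)\le\sigma$.*

**Proof:** We have $H(\zeta\mid W_i)\le h(\kappa)\le\sigma$. By (2), conditions (F1) and (F2) then imply (F3) with $x=i$. □

## 5 LITTLE SPACE AND FEW PARENTS

We finally evaluate the exponent in the range of the Gurevich–Shelah recurrence. In this section we divide positions by $m$, so that $U$, the leaves, and the cuts lie in $(0,1]$.

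The three quartile cuts show that a flat scheme has $I(U;W)\ge2-3\sigma$, and hence $\tau\ge2-2\sigma$. A Gurevich–Shelah step maps $(\sigma,\tau)$ to $(\sigma/2,1+\tau/2)$ (Dallant and Kozma, 2026, Lemma 3.4), which preserves this inequality. By guessing every midpoint with a few errors, we can instead save nearly $\sigma$ at each level of the recursion.

**Lemma 12** *For $\kappa\le1/2$ and $\sigma\to0$, we have $\tau(\sigma,\kappa)\le2+h(\kappa)-(1-o(1))\,\sigma\log(1/\sigma)$.*

**Proof:** Let $d=\lfloor\log^{1/3}(1/\sigma)\rfloor$, and let $m$ be a large power of $2^d$. Use the binary tree of dyadic intervals, with its levels grouped into phases of $d$ levels.

A phase starts at an interval $B$ of length $\lambda$, once the label determines the comparisons of $U$ with both ends of $B$. If $\lambda\ge2^{d(d+3)}\sigma$, define $\beta\le1/2$ by $\lambda h(\beta)=\sigma$. Otherwise put $\beta=0$. In the first case $\beta\le h(\beta)\le2^{-d(d+3)}$, so in both cases $d(d+3)\beta\le h(\beta)$.

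Divide $B$ into $2^d$ equal cells. If $U\in B$, its *reported cell* is the next cell to the right with probability $2^d\beta$, using a fresh coin, and is its true cell otherwise. The last cell is always reported truthfully. Each vertex of the phase appends to the label the side of its midpoint on which the reported cell lies; it appends nothing if $U\notin B$. The vertex of a cell then appends the true comparisons of $U$ with the ends of that cell, before starting the next phase.

Given $U\in B$, each reported comparison is wrong with probability $\beta$. Thus every cut has entropy at most $\lambda h(\beta)\le\sigma$, which is (F1).

Fix a path through the phase. Given the earlier label and $U\in B$, the variable $U$ is uniform on $B$. The $d$ reports specify one of $d+1$ intervals, say $C$, of relative lengths $1/2,1/4,\ldots,2^{-d},2^{-d}$. The law of the reported cell differs from uniform by moving mass $\beta$ from the first cell to the last. A code with lengths $1,2,\ldots,d,d$ therefore gives
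$$H(C)\le2-2^{1-d}+d\beta.$$
Exactly $d$ cells have their right neighbor in a different interval. Using $h(\beta)\le\beta(\log(1/\beta)+2)$, we get
$$H(C\mid U)=d\,2^{-d}h(2^d\beta)\ge d\beta(\log(1/\beta)-d)\ge d\,h(\beta)-d(d+2)\beta.$$
The two true comparisons add entropy at most $2h(\beta)$. Altogether, the phase increases $I(U;W)$ by at most
$$2(\lambda-2^{-d}\lambda)-(d-3)\lambda h(\beta).$$

Summed over the phases, the first term is at most 2. At least $d^{-1}\log(1/\sigma)-d-3$ phases have $\lambda h(\beta)=\sigma$. So every leaf has $I(U;W_i)\le2-(1-o(1))\sigma\log(1/\sigma)$. Adding $\max\{\sigma,h(\kappa)\}$ gives a value of $\tau$ that satisfies (F2), and also (F3) with $x=i$. □

For the matching bound we must show that compressing the scores early does not help much. We use profiles in which a few of the parents immediately precede the node. If the scores can be compressed for many consecutive such profiles, then the label nearly sorts the nodes concerned, which costs more than it saves.

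**Lemma 13** *Let $\eta=\max\{\sigma,\kappa\}$ and $L=\log(1/\eta)$. As $\eta\to0$, we have $\tau(\sigma,\kappa)\ge2+(\kappa-\sigma)L-o(\eta L)$.*

**Proof:** Take a $(\sigma,\tau)$-feasible scheme with $m$ large. Choose a multiple $w$ of $1/m$ between $\eta/\sqrt{\log L}$ and twice that value. Put $K=\lceil L\rceil$ and $\Delta=Kw$, so that $2\eta\le\Delta=o(\eta L)$. Let
$$\kappa'=\max\{\kappa-w,0\},\qquad\varphi(t)=\kappa'\log\big(\max\{t,\eta\}/\eta\big).$$
For an interval $B$, let $\bar\varphi(B)$ be the average of $\varphi(t-5\Delta)$ over real $t\in B$, and define
$$\Phi(B)=2|B|-\sigma\log|B|+\bar\varphi(B).$$

*One split.* Split $B$, of length $\lambda$, into intervals $B'$ and $B''$ of lengths $p\lambda$ and $(1-p)\lambda$, both at least $\Delta$. We claim that
$$\lambda h(p)-\sigma+p\,\Phi(B')+(1-p)\,\Phi(B'')\ge\Phi(B).\tag{9}$$
Expanding $\Phi$ turns (9) into $\lambda\big(h(p)-4p(1-p)\big)\ge\sigma(1-h(p))$.

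Put $z=1-2p$. The power series of $1-h(p)$ in $z^2$ has no constant term, its coefficients are nonnegative and sum to one, and the first is $1/(2\ln2)<3/4$. Hence $1-h(p)\le\frac34z^2+\frac14z^4\le z^2$. It follows that
$$h(p)-4p(1-p)\ge\tfrac14z^2(1-z^2)=z^2p(1-p).$$
Since $\lambda p(1-p)\ge\Delta/2\ge\sigma$, this proves (9).

*A descent.* Start with $B=(0,1]$. While $B=(a,b]$ has length at least $4\Delta$, consider the cuts in $[a+\Delta,b-\Delta]$. One of them lies at the lowest common ancestor of all leaves adjacent to these cuts. Split $B$ at that cut, and keep the part with the larger $\Phi$.

Suppose that the descent takes $r$ steps and ends with the interval $B$, and that the last cut $c$ lies at $x$. The ranges of cuts are nested, so all $r$ chosen cuts lie at ancestors of $x$. Let $C$ be the part containing $U$ in the partition of $(0,1]$ by these cuts. By (F1), $H(C\mid W_x)\le r\sigma$. Also, $H(C)$ is the sum of the terms $\lambda h(p)$ over the steps. Summing (9), and using $\eta\le|B|<4\Delta$, gives
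$$I(C;W_x)+\bar\varphi(B)\ \ge\ \Phi((0,1])-8\Delta-\sigma L\ \ge\ 2+(\kappa-\sigma)L-o(\eta L).$$
The last step uses $\bar\varphi((0,1])\ge\kappa'(L-\log e)-5\Delta\eta L$ and $wL\le\Delta$.

It remains to prove that
$$\tau\ge I(C;W_x)+\bar\varphi(B).\tag{10}$$
If $\kappa'=0$, this follows from (F2). So assume $\kappa'>0$.

*The parent sets.* The last range of cuts has length at least $2\Delta$. It therefore contains an interval $B^*$ of length $\Delta$ with $c$ as an endpoint. This interval lies within one part of the partition, and its leaves lie below $x$. Divide it into windows $(t_{j-1},t_j]$ of length $w$, for $j=1,\ldots,K$. As $c$ is also an endpoint of $B$, we have $\varphi(t_0)\ge\bar\varphi(B)$.

Define a profile at leaf $t_j$ that equals 1 on the $j$th window. On $(0,t_{j-1}]$ let it equal $\kappa'/t_{j-1}$ if $t_{j-1}\ge\eta$, and 0 otherwise. Its mean is at most $\kappa$, and its indicator $\zeta_j$ satisfies $H(\zeta_j\mid U)\ge\varphi(t_{j-1})\ge\bar\varphi(B)$.

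Suppose first that $R_{t_j}(\zeta_j\mid W_x)>\sigma$ for some $j$. Then the vertex supplied by (F3) lies below $x$. Hence $\tau\ge I(U;W_x)+H(\zeta_j\mid U)$, which gives (10).

Otherwise all $K$ of these values are at most $\sigma$. Let $q_1,\ldots,q_K$ be the corresponding minimizers in (1). For each value of $W_x$, the numbers $q_j\prod_{l<j}(1-q_l)$ sum to at most one. Let $J$ be the window of $U$ when $U\in B^*$. Summing (1) over $j$, discarding nonnegative terms, and applying Gibbs' inequality, we obtain
$$K\sigma\ \ge\ \Delta\,\mathbb E\Big[-\log\Big(q_J\prod_{l<J}(1-q_l)\Big)\ \Big|\ U\in B^*\Big]\ \ge\ \Delta\,H(J\mid W_x,\,U\in B^*).$$
Consequently, for small $\eta$,
$$I(U;W_x\mid C)\ge\Delta\,I(J;W_x\mid U\in B^*)\ge K(w\log K-\sigma)\ge\eta L\big(\sqrt{\log L}-1\big)\ge\eta L.$$
Since $\bar\varphi(B)\le\eta L$ and $\tau\ge I(U;W_x)=I(C;W_x)+I(U;W_x\mid C)$, we again get (10). □

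For $s\le\eta$ we have $h(s)=sL+O(\eta)$, so the two lemmas match.

**Theorem 14** *As $(\sigma,\kappa)\to(0,0)$, the optimal time exponent of pure programs is*
$$\tau(\sigma,\kappa)=2+h(\kappa)-h(\sigma)+o\big(h(\kappa)+h(\sigma)\big).$$

The number of parent sets is $F=2^{h(\kappa)n+o(n)}$. Putting $\sigma=x\kappa$ therefore gives the time $4^nF^{1-x+o(1)}$ stated in the Introduction. Taking $x=1\pm\varepsilon$ locates the threshold for the additive bound $(2^{2n-s}+F)n^{O(1)}$.

**Corollary 15** *Let $0<\varepsilon<1$, let $\kappa>0$ be small enough in terms of $\varepsilon$, and let the indegree bound be $k=\kappa n$. For all large $n$ the following hold.*

*(a) With $s=(1+\varepsilon)k$, some pure program solves the structure discovery problem in space $2^s$ and time at most $2^{2n-s}F^{-\varepsilon/2}$.*

*(b) Every pure program with space at most $2^{(1-\varepsilon)k}$ takes time at least $4^nF^{\varepsilon/2}$.*
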